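# Minimax Estimation of Drifting n-Gram Models without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of text may be described by an n-gram model whose parameters drift smoothly with time. Known rates for estimating such a drift require independent observations or a chain that mixes. We find the minimax rates without either assumption, for a fixed positive context length and a fixed vocabulary of at least five words. The data are a single stream with $n$ words per unit time, the target is the distribution of the next word at a prescribed time, and the loss is squared error or Kullback-Leibler divergence. If the transition probabilities are Hölder of any order $\beta\ge2$, the risk has order $n^{-2/3}$ offline and $n^{-2/3}\log n$ online. It has order $n^{-1/2}\log n$ if the drift is not assumed to continue past the present. A sliding window with add-one smoothing attains all three rates. They cannot be improved even for quadratic drifts, or for linear drifts in the last case. The two rates that use only past data extend to hidden Markov models with a fixed number (at least five) of states. If Hölder smoothness of order $\beta\ge1$ is imposed on the logarithms of the probabilities instead, the classical rate $n^{-2\beta/(2\beta+1)}$ returns up to logarithmic factors, again without mixing.

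## 1 Introduction

The distribution of words in news stories and search queries changes with time. Zhao, Lebanon and Zhao (2009) model this change as a smooth curve in the simplex and estimate it by local likelihood. For the unigram model, their expansions give a mean squared error of order $n^{-4/5}$ when both past and future data are available, and $n^{-2/3}$ when only the past is. They remark that the analysis extends to longer contexts.

Such an extension needs every context to recur at a steady rate. This holds for short independent documents with positive word probabilities, and related results are available for drifting chains that mix uniformly (Truquet, 2019). Text need not behave in this way. Many transitions have probability zero or nearly zero, and a context may be absent for a long time and then appear in a burst. In the absence of drift, optimal prediction is nevertheless possible without a mixing assumption (Han et al., 2023). We ask what can be achieved when drift and arbitrary dependence occur together in one stream.

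The answer differs from the unigram theory. Fix the context length and a vocabulary of at least five words. Suppose that the transition probabilities are Hölder of order $\beta\ge1$, and put $b=\min(\beta,2)$. The minimax squared error at a prescribed time has the following orders (Theorem 1; the unigram column is classical).

| Scenario | Unigram | Context of positive length |
|---|---|---|
| Offline: past and future observed | $n^{-2\beta/(2\beta+1)}$ | $n^{-b/(b+1)}$ |
| Online: past observed, drift continues | $n^{-2\beta/(2\beta+1)}$ | $n^{-b/(b+1)}\log n$ |
| Terminal: drift defined only up to the present | $n^{-2\beta/(2\beta+1)}$ | $n^{-1/2}\log n$ |

The last column also holds for the Kullback-Leibler divergence. Thus no estimator attains $n^{-4/5}$ uniformly, however smooth the drift. The reason is that the chain generates its own design. Transition probabilities that are quadratic in time can confine nearly all visits to a context to a stretch of about $n^{2/3}$ words.

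Our upper bounds show that nothing worse can happen. They rest on a bound for the probability that a slowly varying chain is at a state which it has rarely visited of late. The bound involves no mixing time. It implies that local likelihood with a uniform kernel and add-one smoothing attains every rate in the last column, including the logarithms.

We define the model in Section 2 and prove these results in Section 3. In Section 4 we assume smoothness of the log-probabilities instead. The chain may still mix arbitrarily slowly, but the rate $n^{-2\beta/(2\beta+1)}$ is now attainable up to logarithmic factors for every $\beta\ge1$ (Theorem 2). In Section 5 we extend the online and terminal rates to hidden Markov models with a fixed number of states (Theorem 3).

## 2 Drifting n-Gram Models and their Estimation

Let $V$ be a vocabulary of $v$ words and let $d\ge1$ be the context length. There are $k=v^d$ contexts. We write $W_i$ for the word in position $i$ and $X_i=(W_{i-d+1},\dots,W_i)$ for its context. The present is position $0$, and the letter $n$ always denotes the number of words per unit time. The context $X_{-n}$ is arbitrary, and

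$$\Pr(W_{i+1}=w\mid W_j,\ j\le i)=\theta_{i/n}(w\mid X_i),\qquad i\ge -n. \tag{1}$$

The contexts form a Markov chain, and we denote its transition matrix from position $i$ to $i+1$ by $P_i$.

For $\beta\ge1$ put $r=\lceil\beta\rceil-1$. The Hölder class $\mathcal H(\beta,L)$ consists of the functions $f$ with $|f^{(j)}|\le L$ for $1\le j\le r$ and $|f^{(r)}(t)-f^{(r)}(t')|\le L|t-t'|^{\beta-r}$.

**Definition 1.** *A drift $t\mapsto\theta_t$ is $\beta$-smooth if every coordinate $t\mapsto\theta_t(w\mid x)$ belongs to $\mathcal H(\beta,L)$.*

Nothing else is assumed. Probabilities may vanish, and the matrices $P_i$ may be reducible or periodic.

The goal is to estimate $p=\theta_0(\cdot\mid X_0)$, the distribution of the next word. We consider three scenarios.

**Offline scenario:** The drift is defined on $[-1,1]$ and we observe $X_{-n},\dots,X_n$.

**Online scenario:** The drift is defined on $[-1,1]$ and we observe $X_{-n},\dots,X_0$.

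**Terminal scenario:** The drift is defined on $[-1,0]$ and we observe $X_{-n},\dots,X_0$.

Throughout, $b=\min(\beta,2)$ in the first two scenarios and $b=1$ in the third. The minimax risk is the infimum over estimators of the supremum, over drifts and initial contexts, of the expected loss. Since $\|p-\hat p\|_2^2\le2\,\mathrm{KL}(p\|\hat p)$, we prove upper bounds for KL and lower bounds for squared error.

If $\hat p$ is proportional to a positive vector $u$, two applications of $\log z\le z-1$ give

$$\mathrm{KL}(p\|\hat p)\le\sum_w\Big(p_w\log\frac{p_w}{u_w}-p_w+u_w\Big)\le\sum_w\frac{(p_w-u_w)^2}{u_w}. \tag{2}$$

Inequalities between matrices are entrywise. The constants $c,C>0$ may change from line to line. They are absolute in Sections 3.2 and 3.3. Elsewhere they may depend on $\beta,L,v,k$, but not on $n$ or on the drift.

## 3 Local Likelihood without Mixing

### 3.1 The Sliding Window Estimator

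Let $\mathcal T$ be the one-sided window $\{-m,\dots,-1\}$ or, offline, the two-sided window $\{-m,\dots,m-1\}$. The local log-likelihood with a uniform kernel is $\sum_{i\in\mathcal T}\log\theta(W_{i+1}\mid X_i)$. We add the regularizer $\sum_{x,w}\log\theta(w\mid x)$ and maximize. At the context $x=X_0$ this gives

$$\hat\theta(w)=\frac{S_w+1}{N+v},\qquad N=\sum_{i\in\mathcal T}1\{X_i=x\},\qquad S_w=\sum_{i\in\mathcal T}1\{X_i=x,\ W_{i+1}=w\}. \tag{3}$$

There are two difficulties in analyzing (3). The count $N$ may be small or zero. Moreover, the words that followed earlier visits to $x$ affect whether the chain is at $x$ now, so they are not a random sample given $X_0=x$. We treat the first difficulty in Section 3.2 and reduce the second to it in Section 3.3.

### 3.2 Visits to the Present Context

For a substochastic matrix $Q$, call $1-\sum_yQ(z,y)$ the deficit of row $z$. If all deficits are positive, the Green matrix $G=(\mathrm{Id}-Q)^{-1}$ counts the expected visits of the corresponding killed chain. The first lemma is a standard perturbation bound in the manner of O'Cinneide (1993).

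**Lemma 1.** *Let $Q,Q'$ be substochastic with positive deficits. Suppose that the entries and the deficit of each row $z$ of $Q'$ are within a factor $e^{\eta_z}$ of those of $Q$. Then their Green matrices satisfy $G'\le\exp(2\sum_z\eta_z)\,G$.*

*Proof.* Add a cemetery state $\partial$. Give the edge $z\to y$ the weight $Q(z,y)$, and give $z\to\partial$ the deficit of row $z$. The weight of a forest is the product of its edge weights. By the matrix forest theorem (see Pitman and Tang, 2018), $G(z,x)$ is a ratio. Its numerator is the total weight of spanning forests with roots $x$ and $\partial$ in which $z$ leads to $x$. Its denominator is the total weight of spanning trees rooted at $\partial$. A forest has at most one edge leaving each state, so each weight changes by a factor of at most $\exp(\sum_z\eta_z)$. $\square$

We call transition matrices on $k$ states *slow* on a range of positions if consecutive ones satisfy

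$$e^{-2/(km)}P_i\le P_{i+1}\le e^{2/(km)}P_i .$$

**Lemma 2.** *Consider a Markov chain on $k$ states with transition matrices $P_i$ and any law of $X_{-m}$. Fix a state $x$ and $J\ge1$. Put $\gamma=m/(m+1)$ and define $q$ by $1/q=(\mathrm{Id}-\gamma P_0)^{-1}(x,x)$.*

*(a) Suppose the chain is slow on $\{-m,\dots,0\}$. For $O\subset\{1,\dots,m\}$, let $N_O$ be the number of lags $s\in\{1,\dots,m\}\setminus O$ with $X_{-s}=x$. Then*

$$\Pr(X_0=x,\ N_O\le J)\le\frac{CkJ}{m}\exp\Big(k\sum_{s\in O}\frac1s\Big).$$

*(b) Suppose the chain is slow on $\{-m,\dots,m\}$. Let $N$ be the number of visits to $x$ in the two-sided window. Then*

$$\Pr(X_0=x,\ N\le J)\le\frac{CkJ}{m}\min\Big\{qJ,\frac1{qJ}\Big\}.$$

*Proof.* Put $\kappa=1/(2J)$, so that $(1-\kappa)^J\ge1/2$. Let $Q_i$ be $\gamma P_i$ with row $x$ multiplied by $1-\kappa$, and let $G_i$ be its Green matrix. The deficits do not depend on $i$, so Lemma 1 gives $G_{i\pm1}\le e^{4/m}G_i$.

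The probability of returning to $x$ is $1-q$ under $\gamma P_0$, and $(1-\kappa)(1-q)$ under $Q_0$. Under $\gamma P_0$ the expected lifetime $m+1$ is made up of $1/q$ excursions from $x$ on average. Hence an excursion has mean length $q(m+1)$, and the extra killing in $Q_0$ can only shorten it. Therefore

$$G_0(z,x)\le G_0(x,x)\le\frac1{\max(q,\kappa)},\qquad \sum_yG_0(x,y)\le\frac{q(m+1)}{\max(q,\kappa)}. \tag{4}$$

In the same way, $\kappa G_i(z,x)\le1$ for all $i$ and $z$.

(a) Let $a_0=e_x$, the unit vector at $x$. Define $a_s=Q_{-s}a_{s-1}$ for $s\notin O$ and $a_s=\gamma P_{-s}a_{s-1}$ for $s\in O$. Then $\|a_s\|_\infty$ is nonincreasing in $s$, and

$$a_m(z)=\gamma^m\,\mathbb E\big[1\{X_0=x\}(1-\kappa)^{N_O}\mid X_{-m}=z\big].$$

For every $s\ge1$ we have $a_s=Q_{-s}a_{s-1}+1\{s\in O\}\,\kappa a_s(x)e_x$. Multiplying by $G_{-s}$ and using $G_{-s}Q_{-s}=G_{-s}-\mathrm{Id}$ gives

$$G_{-s}a_s+a_{s-1}\le e^{4/m}G_{-s+1}a_{s-1}+1\{s\in O\}\,a_s(x)\mathbf 1 .$$

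Consider the potential $\Phi_s=\mathbf 1^\top G_{-s}a_s+\sum_{j<s}\mathbf 1^\top a_j$. Since $G_{-s}\ge\mathrm{Id}$, we have $\Phi_s\ge(s+1)\|a_s\|_\infty$. In particular $a_s(x)\le\Phi_{s-1}/s$. Summing the coordinates of the last display, we obtain

$$\Phi_s\le\Big(e^{4/m}+\frac ks1\{s\in O\}\Big)\Phi_{s-1}.$$

By (4), $\Phi_0\le k/\max(q,\kappa)$. Iterating, and using $\gamma^{-m}\le e$, gives

$$\mathbb E\big[1\{X_0=x\}(1-\kappa)^{N_O}\big]\le\frac{e^5k}{m\max(q,\kappa)}\exp\Big(k\sum_{s\in O}\frac1s\Big). \tag{5}$$

Markov's inequality proves (a).

(b) Define the row vectors $\nu_s=e_x^\top Q_0\cdots Q_{s-1}$, whose total mass is nonincreasing in $s$. Since $G_s=\mathrm{Id}+Q_sG_s$,

$$\nu_sG_s=\nu_s+\nu_{s+1}G_s\ge\nu_s+e^{-4/m}\nu_{s+1}G_{s+1}.$$

It follows that $m\,\nu_m\mathbf 1\le\sum_{s<m}\nu_s\mathbf 1\le e^4\sum_yG_0(x,y)$. Let $N_+$ count the visits to $x$ in positions $0,\dots,m-1$. By (4),

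$$\mathbb E\big[(1-\kappa)^{N_+}\mid X_0=x\big]=\gamma^{-m}\nu_m\mathbf 1\le\frac{Cq}{\max(q,\kappa)}.$$

By the Markov property at position $0$, we may multiply this bound by (5) with $O=\emptyset$. Markov's inequality then proves (b). $\square$

### 3.3 Risk Analysis of $\hat\theta$

**Proposition 1.** *Let $1\le m\le n$ and $\rho=1/(km)$. Suppose that all entries of the transition matrices satisfy*

$$\Big|\log\frac{P_{i+1}(x,y)+\rho}{P_i(x,y)+\rho}\Big|\le\rho,\qquad |P_i(x,y)-P_0(x,y)|\le\sqrt{\frac{P_0(x,y)}m}+\frac2m, \tag{6}$$

*where the positions range over $\{-m,\dots,0\}$ for the one-sided window and over $\{-m,\dots,m\}$ for the two-sided window. Then*

$$\mathbb E\,\mathrm{KL}(p\|\hat\theta)\le\frac{Ck^2v\log(2m)}m\quad\text{(one-sided)},\qquad \mathbb E\,\mathrm{KL}(p\|\hat\theta)\le\frac{Ck^2v}m\quad\text{(two-sided)}.$$

*Proof.* Fix a context $x$ and a word $w$. Let $y$ be the context that follows, put $p_w=\theta_0(w\mid x)$, and regard $S_w$ as the number of transitions from $x$ to $y$ in the window. We apply (2) with $u_w=(S_w+1)/(N+1)$ and bound the term indexed by $w$ on the event $X_0=x$.

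Let $J$ be the power of two with $J/2<N+1\le J$, so that $J\le6m$. Put $\sigma^2=1+Jp_w$ and $\Delta=(S_w-Np_w)/\sigma$. Then $(N+1)|p_w-u_w|\le\sigma(1+|\Delta|)$. Also

$$\sigma^2\le3+2Np_w\le3(S_w+1)+2\sigma|\Delta|\le3(S_w+1)+\sigma^2/2+2\Delta^2,$$

so that $\sigma^2\le(S_w+1)(6+4\Delta^2)$. Consequently

$$\frac{(p_w-u_w)^2}{u_w}\le\frac{(1+|\Delta|)^2(6+4\Delta^2)}{N+1}\le\frac CJ\big(e^{\Delta}+e^{-\Delta}\big). \tag{7}$$

It remains to bound $\mathbb E[1\{X_0=x,N\le J\}e^{\pm\Delta}]$ for each fixed $J\le 6m$. We change the measure twice, keeping the law of $X_{-m}$.

First, let $\bar P_i$ be the stochastic matrix with entries $(P_i(z,z')+\rho)/(1+1/m)$. Since $P_i\le(1+1/m)\bar P_i$ and there are at most $2m$ steps, replacing $P_i$ by $\bar P_i$ costs a factor of at most $e^2$. By (6), consecutive matrices $\bar P_i$ are within a factor $e^\rho$ of each other, and

$$|\bar P_i(x,y)-p_w|\le\sqrt{p_w/m}+3/m .$$

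Second, let $\lambda=\pm1/\sigma$. Define $\tilde P_i$ from $\bar P_i$ by multiplying the entry $(x,y)$ by $e^\lambda$ and dividing row $x$ by its new sum $\psi_i$. We have $|\lambda|\le1$, $p_w\lambda^2\le1/J$ and $1/m\le6/J$. Hence

$$\log\psi_i\le\bar P_i(x,y)(\lambda+\lambda^2)\le\lambda p_w+C/J .$$

On the event $N\le J$ it follows that

$$e^{\lambda(S_w-Np_w)}\le C\,e^{\lambda S_w}\prod_{i\in\mathcal T:\,X_i=x}\psi_i^{-1}.$$

Apart from the constant, the right side is the likelihood ratio of the chain $\tilde P$ to the chain $\bar P$. Therefore

$$\mathbb E\big[1\{X_0=x,N\le J\}e^{\pm\Delta}\big]\le C\,\widetilde{\Pr}(X_0=x,\ N\le J).$$

Consecutive values of $\psi_i$ are within a factor $e^\rho$, so the matrices $\tilde P_i$ are slow.

For the one-sided window, Lemma 2(a) with $O=\emptyset$ bounds the last probability by $CkJ/m$. By (7), each triple $(x,w,J)$ contributes at most $Ck/m$ to the risk. There are at most $Ckv\log(2m)$ triples, which gives the first bound.

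For the two-sided window we use Lemma 2(b). The matrices $\tilde P_0$ and $\bar P_0$ differ only in row $x$, and there by a factor of at most $e$. By Lemma 1, the value of $q$ for $\tilde P_0$ is within a factor $e^2$ of the value $\bar q$ for $\bar P_0$, which does not depend on $J$. Each triple now contributes at most $(Ck/m)\min\{\bar qJ,1/(\bar qJ)\}$. These minima sum to at most $4$ over powers of two, which gives the second bound. $\square$

### 3.4 A Lower Bound for Linear and Quadratic Drifts

In the following construction the only unknown is one number, and that number does not drift. The drift serves only to limit the opportunities for observing it.

**Proposition 2.** *Let $v\ge5$, $d\ge1$, $\beta\ge1$ and $L>0$. For all large $n$ there is a family of $\beta$-smooth drifts, indexed by $\vartheta\in[0,1]$, on which every estimator has worst-case expected squared error at least*

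$$c\,n^{-b/(b+1)}\quad\text{(offline)},\qquad c\,n^{-b/(b+1)}\log n\quad\text{(online and terminal)}.$$

*The drifts are linear in $t$ in the terminal scenario, and quadratic in the other two when $\beta\ge2$.*

*Proof.* Put $M=\lceil n^{b/(b+1)}\rceil$, $\epsilon=c_1/M$ and $\ell_t=c_0|t|^b$, where $c_0,c_1\le1/2$ are small constants. We use the words $0,1,2,3,4$ and call $Y_i=\min(W_i,3)$ the level. The stream starts with word $0$. Any other words are never produced and are given the same row as word $0$.

At step $i$ a *reset* occurs with probability $\ell_{i/n}$. Independently, an *advance* occurs with probability $\epsilon$. After a reset the new level is $0$. Otherwise an advance raises the level by one, up to a maximum of $3$, and without an advance the level is unchanged. If the new level is at most $2$, it is also the new word. If it is $3$, the new word is $3$ with probability $\vartheta$ and $4$ with probability $1-\vartheta$.

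This is a model of the form (1). Each coordinate is an affine function of $\ell_t$ with slope at most one in absolute value. It is therefore $\beta$-smooth for small $c_0$, and it has the stated polynomial form.

Give $\vartheta$ the uniform prior. The levels are independent of $\vartheta$. Given the levels, the data contain $K$ independent Bernoulli($\vartheta$) observations, where $K$ is the number of observed positions at level $3$. The Bayes squared error for $\vartheta$ is then $1/(6(K+2))$. Since $\ell_0=0$, we have $p_3=\vartheta$ when $Y_0=3$. Thus the risk is at least

$$\frac16\,\mathbb E\,\frac{1\{Y_0=3\}}{K+2}. \tag{8}$$

We first show that level $3$ is seldom visited. For positions $j<i$ put $g=i-j$ and $R=\max(|i|,|j|)$, so that $g\le2R\le 2n$. At least $\lfloor g/4\rfloor$ of the steps $j,\dots,i-1$ have absolute value at least $R/2$. The probability $\pi_{ji}$ that none of the steps $j,\dots,i-1$ is a reset is therefore at most $2\exp(-cg(R/n)^b)$. At most two pairs $(j,i)$ share the same $(g,R)$. For $a\in\{1,2\}$ we obtain

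$$\sum_{j<i}(i-j)^a\pi_{ji}\le C\sum_{R\ge1}\min\{R,(n/R)^b\}^{a+1}\le CM^{a+2}. \tag{9}$$

The last step uses $(n/R)^b\le M(M/R)^b$ and $b(a+1)\ge2$. The constant does not depend on $c_1$.

For $Y_i=3$ there must be a step $j<i$ with an advance, two further advances before position $i$, and no reset in steps $j,\dots,i-1$. By (9) with $a=2$,

$$\mathbb EK\le C\epsilon^3M^4\le CM .$$

If level $3$ is entered at position $i$, one of these advances is at step $i-1$. By (9) with $a=1$, the probability of ever reaching level $3$ is at most $C\epsilon^3M^3$. We choose $c_1$ to make this at most $1/2$.

Next we show that level $3$ can be reached just before the present. For $0\le s<M$, let $E_s$ be the event that level $3$ is first reached at position $-s$ and is kept through position $0$. Condition on not having reached it by position $-2M$, and let $a\le2$ be the level there. The probability of no reset in steps $-2M,\dots,-1$ is at least $\exp(-4Mc_0(2M/n)^b)\ge c$. Independently, the $(3-a)$-th advance from step $-2M$ onward falls at step $-s-1$ with probability at least

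$$\binom{2M-s-1}{2-a}\epsilon^{3-a}(1-\epsilon)^{2M}\ge\frac cM .$$

Hence $\Pr(E_s)\ge c/M$.

The events $E_s$ are disjoint. When only the past is observed, $K=s+1$ on $E_s$. Then (8) is at least $\sum_{s<M}c/(M(s+3))\ge c(\log M)/M$. In the offline scenario we use $\Pr(Y_0=3)\ge\sum_s\Pr(E_s)\ge c$. By the Cauchy-Schwarz inequality, (8) is at least $\Pr(Y_0=3)^2/(6\,\mathbb E(K+2))\ge c/M$. $\square$

### 3.5 Window Length and Optimal Convergence Order

To apply Proposition 1 we need the fact that a nonnegative smooth function moves slowly where it is small. The argument is that of Glaeser (1963).

**Lemma 3.** *Let $f$ be a coordinate of a $\beta$-smooth drift. For $|t|\le1/2$ in its domain,*

$$|f'(t)|\le(L+2)f(t)^{1-1/b},\qquad |f(t)-f(0)|\le(L+2)|t|f(0)^{1-1/b}+L|t|^b .$$

*If $b=1$, the first inequality holds almost everywhere, with $0^0=1$.*

*Proof.* If $b=1$, both claims follow because $f$ is $L$-Lipschitz. If $b>1$, then $f$ is defined on $[-1,1]$ and $|f'(t)-f'(t')|\le L|t-t'|^{b-1}$. For $0<z\le1/2$ we have

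$$0\le f(t\pm z)\le f(t)\pm zf'(t)+Lz^b,$$

and hence $|f'(t)|\le f(t)/z+Lz^{b-1}$. Take $z=f(t)^{1/b}/2$, or let $z\to0$ if $f(t)=0$. The second claim follows from the first by Taylor expansion at $0$. $\square$

**Theorem 1.** *Fix $v\ge5$, $d\ge1$, $\beta\ge1$ and $L>0$. As $n\to\infty$, the minimax risk over $\beta$-smooth drifts, in squared error or in KL, has order*

$$n^{-b/(b+1)}\ \text{ (offline)},\qquad n^{-b/(b+1)}\log n\ \text{ (online)},\qquad n^{-1/2}\log n\ \text{ (terminal)},$$

*where $b=\min(\beta,2)$ in the first two cases. These rates are attained by the estimator (3) with*

$$m=\Big\lfloor\frac{n^{b/(b+1)}}{(L+2)k}\Big\rfloor ,$$

*where $b=1$ in the terminal case. The upper bounds hold for every $v\ge2$, with a constant that is an absolute multiple of $(L+2)k^3v$.*

*Proof.* The lower bounds are Proposition 2. For the upper bounds we verify (6). Each entry of $P_i$ is either identically zero or of the form $f(i/n)$ for a coordinate $f$. With $\rho=1/(km)$, the choice of $m$ gives

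$$\frac1n\le\Big(\frac\rho{L+2}\Big)^{1+1/b},\qquad \frac mn\le\frac{m^{-1/b}}{L+2}\le\frac12 .$$

By Lemma 3, the derivative of $\log(f+\rho)$ is at most $(L+2)\rho^{-1/b}$ in absolute value on the window. Its change over one step is therefore at most $\rho$, which is the first condition.

For $|t|\le m/n$, Lemma 3 also gives $|f(t)-f(0)|\le m^{-1/b}f(0)^{1-1/b}+1/m$. The first term is at most $1/m$ if $f(0)\le1/m$. Otherwise it is at most $\sqrt{f(0)/m}$, because $b\le2$. This is the second condition, and Proposition 1 applies. $\square$

Theorem 1 separates two ways in which the future helps. Observing it removes only a factor of $\log n$. Knowing that the drift continues, without observing any of it, improves the exponent from $1/2$ to $2/3$ when $\beta\ge2$. A smooth probability that must remain nonnegative cannot approach zero at a linear rate, and this limits how abruptly a context can become common.

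The theorem also shows that smoothness beyond the second derivative has no effect on the minimax order. Local polynomial fitting and higher-order kernels, which improve the unigram rate, cannot improve on the sliding window here.

## 4 Drifts that are Smooth on the Logarithmic Scale

The drifts in Proposition 2 do not mix at the present time, and some of their probabilities change by unbounded factors. We now show that slow mixing alone does not produce the barrier.

**Definition 2.** *A drift is $\beta$-log-smooth if $\theta_t(w\mid x)=\theta_0(w\mid x)\exp(\eta_t(w\mid x))$, where every $t\mapsto\eta_t(w\mid x)$ belongs to $\mathcal H(\beta,L)$ and vanishes at $t=0$.*

The probabilities $\theta_0(w\mid x)$ are unrestricted, so the chain can still be reducible, periodic or arbitrarily slow to mix. The definition covers multinomial logistic models with smoothly drifting coefficients, however large those coefficients are.

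Visits to a context may be clustered, so we let the estimator choose where to extrapolate from. Recall that $r=\lceil\beta\rceil-1$. Let $m=2^\Lambda-1$ be the largest number of this form not exceeding $n^{2\beta/(2\beta+1)}$. Divide the lags $1,\dots,m$ into the blocks $\{2^l,\dots,2^{l+1}-1\}$ for $0\le l<\Lambda$. A lag $s$ is a *visit* if $X_{-s}=X_0$.

Choose $r+1$ pairwise nonadjacent blocks so as to maximize the smallest number of visits in a chosen block, and call this number $J_*$. If $J_*=0$, output the uniform distribution. Otherwise write $\mathrm{av}_j$ for the average over the visits $s$ in the $j$-th chosen block, and solve

$$\sum_{j=0}^r\omega_j\,\mathrm{av}_j(s^a)=1\{a=0\},\qquad a=0,\dots,r. \tag{10}$$

Put $\tau=(\log n)/J_*$ and

$$\tilde p_w=\sum_{j=0}^r\omega_j\,\mathrm{av}_j\big(1\{W_{-s+1}=w\}\big),\qquad u_w=\max(\tilde p_w,0)+\tau .$$

The estimate $\hat p$ is $u$ normalized to sum to one.

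**Lemma 4.** *If $J_*\ge1$, the system (10) has a unique solution, and $|\omega_j|\le2^r$ for all $j$.*

*Proof.* Draw one visit $s_j$ uniformly from each chosen block, independently, with the blocks in increasing order. The blocks are nonadjacent, so $s_{j+1}\ge2s_j$. The Vandermonde determinant $D(s)$ of these lags is positive. The Lagrange weights for extrapolation to zero, $\omega_j(s)=\prod_{l\ne j}s_l/(s_l-s_j)$, are at most $2^r$ in absolute value. Determinants are multilinear, so the determinant of (10) is $\mathbb ED(s)>0$. Cramer's rule gives $\omega_j=\mathbb E[\omega_j(s)D(s)]/\mathbb ED(s)$. $\square$

**Theorem 2.** *Fix $v\ge2$, $d\ge1$, $\beta\ge1$ and $L>0$. For large $n$, in each of the three scenarios, the minimax risk over $\beta$-log-smooth drifts in squared error or in KL lies between*

$$c\,n^{-2\beta/(2\beta+1)}\qquad\text{and}\qquad C\,n^{-2\beta/(2\beta+1)}(\log n)^{2r+3}.$$

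*The upper bound is attained by $\hat p$, which uses only past data.*

*Proof.* We first bound the loss in terms of $J_*$. Fix a context $x$, a word $w$ and a block, and put $p_w=\theta_0(w\mid x)$. Over the positions $i$ of the block, taken in chronological order, the variables

$$1\{X_i=x\}\big(1\{W_{i+1}=w\}-\theta_{i/n}(w\mid x)\big)$$

are martingale differences bounded by one. If the block contains $N$ visits to $x$, their conditional variances sum to at most $e^Lp_wN$.

By Freedman (1975), the probability that such a sum exceeds $z$ in absolute value while its conditional variances sum to at most $\sigma^2$ is at most $2\exp(-z^2/(2\sigma^2+2z))$. Take a union bound over $x$, $w$, the block and the value of $N$. With probability at least $1-1/n$, all these sums are at most $C(\sqrt{p_wN\log n}+\log n)$ in absolute value.

Put $h=m/n$. On $[-h,0]$, the function $e^{\eta_t(w\mid x)}$ is within $Ch^\beta$ of its Taylor polynomial of degree $r$ at $0$. The weights (10) reproduce the value of that polynomial at $0$. On the event just described, if $J_*\ge1$, Lemma 4 therefore gives

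$$|\tilde p_w-p_w|\le C\big(\sqrt{p_w\tau}+\tau+p_wh^\beta\big).$$

The same bound holds for $|u_w-p_w|$. For large $n$ it implies that $\tilde p_w\ge p_w/2$ whenever $p_w$ exceeds a sufficiently large multiple of $\tau$. Hence $u_w\ge c(p_w+\tau)$ in all cases, and (2) bounds the loss by $C(\tau+h^{2\beta})$.

The loss is at most $\log v$ when $J_*=0$. It is always at most $C\log n$, since $(\log n)/n\le u_w\le C\log n$. Thus

$$\mathbb E\,\mathrm{KL}(p\|\hat p)\le C\log n\;\mathbb E\frac1{J_*+1}+Ch^{2\beta}+\frac{C\log n}n. \tag{11}$$

It remains to control $J_*$. Consecutive transition matrices are within a factor $e^{L/n}$, and $m=o(n)$, so they are slow for large $n$. Suppose that $J_*<J$. Then at most $2r$ blocks contain $J$ or more visits, because among any $2r+1$ blocks some $r+1$ have indices of the same parity. Hence $N_O\le\Lambda J$ for some union $O$ of $2r$ blocks.

There are at most $\Lambda^{2r}$ such unions, and each satisfies $\sum_{s\in O}1/s\le2r$. Applying Lemma 2(a) and summing over $x$ gives

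$$\Pr(J_*<J)\le C\Lambda^{2r+1}J/m .$$

Summing $(2/J)\Pr(J_*<J)$ over $J=1,2,4,\dots,2^\Lambda$ gives $\mathbb E(J_*+1)^{-1}\le C\Lambda^{2r+2}/m$. Substituting in (11) proves the upper bound.

The lower bound already holds for independent words from a two-word vocabulary. Compare the probabilities $1/2$ and $1/2+c\,h_*^\beta\phi(t/h_*)$, where $h_*=n^{-1/(2\beta+1)}$ and $\phi$ is a smooth compactly supported function with $\phi(0)=1$. Both drifts are $\beta$-log-smooth for small $c$, and the KL divergence between the two laws of the data is bounded. The two-point method (Tsybakov, 2009, Chapter 2) gives squared error at least $c\,h_*^{2\beta}$. $\square$

## 5 Drifting Hidden Markov Models

We return to smoothness on the probability scale and allow the context to be unobserved. Let $Z_i$ be a hidden state taking $k$ values, with $Z_{-n}$ arbitrary. At step $i$, the pair $(Z_{i+1},W_{i+1})$ is drawn from a kernel $A_{i/n}(\cdot,\cdot\mid Z_i)$. Every entry of $A_t$ belongs to $\mathcal H(\beta,L)$. The target $p$ is the true conditional distribution of $W_1$ given the observed words $W_{-n+1},\dots,W_0$.

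Counts are no longer available, so we average the predictions of a universal code over window lengths. For stationary sources, the redundancies of successive windows telescope (Han et al., 2023, 2024). Under drift each term leaves a remainder, which we bound by the effect of shifting the source by one step.

**Theorem 3.** *Fix $k\ge5$, $v\ge5$, $\beta\ge1$ and $L>0$. For these hidden Markov models, the minimax risk in squared error or in KL has order $n^{-b/(b+1)}\log n$, with $b=\min(\beta,2)$ in the online scenario and $b=1$ in the terminal scenario. The upper bound holds for all fixed $k$ and $v$.*

*Proof.* The family in Proposition 2 is a special case, with the last word as the hidden state. This gives the lower bound.

For the upper bound put $m=\lfloor n^{b/(b+1)}\rfloor$ and take $n$ large. Let $\mu_s^{z,t}$ be the law of $s$ words generated from the state $z$ by the kernels $A_{t/n},A_{(t+1)/n},\dots,A_{(t+s-1)/n}$. We use it only for $s\le m$ and real $t\in[-m,1-s]$.

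We first construct a code. Consider all pairs of kernels $A',A''$ whose entries are multiples of $1/m$. To each pair associate the sequence of kernels

$$\tilde A_j=\frac{(1-j/m)A'+(j/m)A''+(L+1)/m}{1+(L+1)kv/m},\qquad 0\le j<m,$$

where the constant in the numerator is added to every entry. Let $\pi$ be the uniform mixture, over these sequences and over initial states, of the resulting laws on $V^m$. Let $\pi_s$ be its marginal on the first $s$ words.

The true kernels $A_{(t+j)/n}$ are entrywise within $L(m/n)^b\le L/m$ of a linear interpolation of two kernels. If $b=1$ we take both to be $A_0$, and if $b>1$ we take $A_{t/n}$ and $A_{(t+m)/n}$. Rounding these two kernels changes each entry by at most $1/m$. Hence $A_{(t+j)/n}\le(1+(L+1)kv/m)\tilde A_j$ for one of the sequences. The mixture has at most $k(m+1)^{2k^2v}$ components, so

$$\mu_s^{z,t}\le m^C\pi_s . \tag{12}$$

Next we show that, for $1\le s<m$,

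$$\|\mu_s^{z,-s+1}-\mu_s^{z,-s}\|_1\le C/m . \tag{13}$$

If $b=1$, coupling the two processes step by step gives the bound $Cs/n\le C/m$.

If $b>1$, differentiate the joint law of states and words in $t$. By Lemma 3, $\dot A$ vanishes wherever $A$ does. The derivative is therefore the law itself times $\sum_{j<s}\zeta_j$, where $\zeta_j$ is $\dot A/(nA)$ evaluated at the $j$-th transition. The $\zeta_j$ are martingale differences, and Lemma 3 gives $\mathbb E|\zeta_j|^b\le Cn^{-b}$. For $1\le b\le2$, martingale differences satisfy $\mathbb E|\sum_j\zeta_j|^b\le2\sum_j\mathbb E|\zeta_j|^b$ (von Bahr and Esseen, 1965). The derivative thus has $L_1$ norm at most $Cm^{1/b}/n\le C/m$. Integrating over $t\in[-s,-s+1]$ and marginalizing the states gives (13).

Write $D_s^z(t)=\mathrm{KL}(\mu_s^{z,t}\|\pi_s)$, with $D_0^z=0$. On $[0,m^C]$, the function $\varphi(a)=a\log a$ satisfies

$$|\varphi(a)-\varphi(a')|\le C'(\log m)\big(|a-a'|+1/m\big).$$

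Indeed, its derivative is $O(\log m)$ on $[1/m,m^C]$, and its variation on $[0,1/m]$ is $(\log m)/m$. Apply this to the two densities with respect to $\pi_s$. By (12) and (13),

$$|D_s^z(-s+1)-D_s^z(-s)|\le\frac{C\log m}m . \tag{14}$$

We now define the estimator

$$\hat p(w)=\frac1m\sum_{s=0}^{m-1}\frac{\pi_{s+1}(W_{-s+1},\dots,W_0,w)}{\pi_s(W_{-s+1},\dots,W_0)} .$$

By convexity of KL in its second argument, its risk is at most the average risk of the $m$ terms. By convexity in the first argument, the risk of the $s$-th term can only increase if the target is also conditioned on $Z_{-s}$. Given $Z_{-s}=z$, the earlier words are irrelevant, and the chain rule shows that this risk equals $D_{s+1}^z(-s)-D_s^z(-s)\ge0$. Bounding $\Pr(Z_{-s}=z)$ by one, we obtain

$$\mathbb E\,\mathrm{KL}(p\|\hat p)\le\frac1m\sum_z\Big[D_m^z(-m+1)+\sum_{s=1}^{m-1}\big(D_s^z(-s+1)-D_s^z(-s)\big)\Big].$$

By (12) and (14), each bracket is at most $C\log m$. $\square$

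## 6 Related Work

Learning under drift has been studied mostly for independent observations, beginning with work such as Helmbold and Long (1994). Mazzetto and Upfal (2023) found minimax rates for drifting discrete distributions, and Mazzetto (2024) gave an adaptive procedure for unrestricted supports. Local likelihood is due to Tibshirani and Hastie (1987). Its application to drifting text, with the distinction between online and offline estimation, is from Zhao et al. (2009). For dependent data, Truquet (2019) developed local stationarity and kernel estimation for Markov chains under contraction conditions.

A separate literature predicts the next symbol of a stationary chain without assumptions on mixing (Falahatgar et al., 2016; Hao et al., 2018). Han et al. (2023) showed that the KL risk has order $(\log n)/n$ for a fixed number of states that is at least three. Han et al. (2024) treated stationary hidden Markov models. We use two of their ideas. The logarithm in Proposition 2 comes from entering an informative set of states at a nearly uniform time, as in the lower bound of Han et al. (2023). The estimator in Section 5 adapts their averaging of compression-based predictors, which goes back to Yang and Barron (1999). To our knowledge, minimax rates at a prescribed time were not previously known when drift is combined with unrestricted dependence.

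Norris et al. (2017) proved that a homogeneous chain on $k$ states first hits a given state at time $t$ with probability at most $k/t$. Lemma 2 carries a bound of this kind over to slowly varying chains, with Green matrices serving as a potential. The special role of smoothness two near the zeros of a nonnegative function also appears in density estimation (Patschkowski and Rohde, 2016). In Proposition 2 the unknown probability is typically far from zero, and the small probabilities act through the visits that they permit.

## 7 Discussion

A drifting n-gram model can be estimated at a prescribed time without any mixing assumption, but the rate depends on the scale in which the drift is smooth. On the probability scale, the exponent stops at $2/3$, or at $1/2$ in the terminal scenario, and a sliding window is optimal. On the logarithmic scale, additional smoothness keeps improving the rate, provided that the estimator adapts to the times at which the context was seen.

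Our lower bounds are worst-case statements about one time point in a dependent stream. They do not concern risk averaged over time, and they do not contradict the asymptotics of Zhao et al. (2009) for a fixed drift and independent documents. We have not determined the sharp dependence on the vocabulary size, the rates in Theorem 1 for fewer than five words, or whether the logarithmic factor in Theorem 2 can be removed.
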